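# Complete Habituation Memories with One Free Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

A habituation unit has two parameters, a rate $\tau$ and a recovery ratio $\alpha$. Stiles and Ghosh proved that the set of all such units is a complete memory, so that it determines every finite input sequence with values in $[0,1]$. We ask whether one parameter can be frozen. Throughout, the units are read exactly, and for finite inputs they start at rest.

Any $n$ distinct units with a common $\tau$ determine every input of length $n$, and fewer units never do. The same holds for a common $\alpha\ge1$, but for a common $\alpha<1$ no number of units suffices once $n\geq2$. These facts are instances of a classification of all lines in the plane of decay factors. If instead the units are drawn independently from a two dimensional density that is bounded below on some disc, then $n$ units succeed with probability tending to zero, and for $n\ge4$ exactly $2n+1$ are needed for probability one.

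A sequence of distinct units on a complete line determines the infinite past if and only if $\sum\alpha_k\tau_k=\infty$. With a common $\tau$, however, any infinite set of units determines each history whose total input over the last $t$ steps grows at least like $\sqrt t$. The exponent $1/2$ cannot be lowered.

**Keywords:** habituation, complete memory, gated recurrences, Müntz theorem, moment problem

## 1 INTRODUCTION

Many networks for temporal processing consist of a memory stage followed by a static readout. Inputs that the memory confuses cannot be told apart later, so a basic design question is which memory units to include.

Habituation supplies a particularly simple unit; see [11] for a recent survey of models. Starting from the model of Wang and Arbib [16], Stiles and Ghosh [13] proposed the recursion

$$W(t+1)=W(t)+\tau\big(\alpha(1-W(t))-W(t)I(t)\big), \tag{1}$$

where $I(t)\in[0,1]$, $\alpha>0$, $\tau>0$ and $\alpha\tau+\tau<1$. They showed that these units together form a *complete memory*, and deduced universal approximation. Their proof draws on the two parameter family and gives no bound on the number of units. Their experiments assign both parameters at random, and also examine the effect of changing one parameter with the other fixed. This suggests asking whether either parameter is enough by itself.

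The theory of complete memories was extended in [14]. Universality has since been proved for dynamic synapses [7], state-affine systems [5] and selective state space models [4]. In these results the units may be chosen to suit the target. For a prescribed set of units, two earlier results are closest to ours.

First, any $n$ *linear* leaky integrators with distinct decay factors determine an input of length $n$, because a Vandermonde matrix is invertible. Orvieto et al. [8] obtain finite width guarantees in this way. The infinite analogue belongs to the circle of Müntz's theorem [3].

Second, for nonlinear systems the theorems of Aeyels [1] and Sontag [12] show that $2n+1$ generic measurements identify $n$ unknowns. Sontag also shows that this count cannot be improved for systems in general.

There is related work on computing inputs that steer a bilinear system [15], where the issue is the existence of an input rather than its uniqueness.

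In this paper we show that the generic count $2n+1$ is sharp for habituation, and that it falls to the optimal count $n$, with no exceptional parameter choices, when the units lie on a suitable line. In Section 2 we determine exactly which lines these are. In Section 3 we treat random parameters and the infinite past. Section 4 gives conclusions, and the proofs are in the Appendix.

## 2 HABITUATION UNITS ON A LINE

### 2.1 General Structure

We describe a unit by its decay factors at inputs $0$ and $1$,

$$p=1-\alpha\tau,\qquad q=1-\alpha\tau-\tau .$$

Thus $\tau=p-q$, and the units are the points of the triangle $\Delta=\{0<q<p<1\}$. An input $c$ acts by $W\mapsto 1-p+g_cW$, where the *gate* is

$$g_c=p-\tau c=(1-c)p+cq .$$

A *history* is a sequence $x=(x_1,x_2,\dots)$ in $[0,1]$, with $x_1$ the most recent input. Put $G_0=1$ and $G_j=g_{x_1}\cdots g_{x_j}$. The *response* to $x$ is

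$$w_x=(1-p)\sum_{j\ge0}G_j=1-\tau F_x,\qquad F_x=\sum_{j\ge1}x_jG_{j-1}. \tag{2}$$

The two expressions agree because $G_j=pG_{j-1}-\tau x_jG_{j-1}$. The series define analytic functions for complex $|p|,|q|<1$. If $cx$ denotes the history $(c,x_1,x_2,\dots)$, then

$$w_{cx}=1-p+g_cw_x. \tag{3}$$

Let $H_n=[0,1]^n$ be the set of histories with $x_j=0$ for $j>n$. For $x\in H_n$, the response is the result of $n$ steps of Equation 1 from the resting value $W(0)=1$, as in Theorem 2 of [13]. In this case $F_x$ is a polynomial in $(p,q)$ of degree at most $n-1$, so $w_x=1-\tau F_x$ and Equation 3 make sense on the whole plane.

A set of units is *$n$-complete* if any two distinct elements of $H_n$ give different responses at some unit of the set. It is *complete* if it is $n$-complete for all $n$. This is the separation property in the definition of a complete memory in [13]. The other properties required there hold for every set of habituation units.

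### 2.2 Mathematical Properties

Call a line in the $(p,q)$ plane *good* if it meets $\Delta$, has positive finite slope, and has both of its intercepts in $[-1,1]$.

**Theorem 1** *Let $L$ be a line that meets $\Delta$.*

*(a) If $L$ is good, then any $n$ distinct units on $L$ are $n$-complete. No set of fewer than $n$ units, collinear or not, is $n$-complete.*

*(b) If $L$ is not good, then the set of all units on $L$ is not complete.*

The units with a common $\tau$ lie on a line of slope $1$ with intercepts $\tau$ and $-\tau$. The units with a common $\alpha$ lie on a line of slope $1+1/\alpha$ with intercepts $1/(1+\alpha)$ and $-1/\alpha$. This answers our question.

**Corollary 1** *Any $n$ distinct units with a common $\tau$, or with a common $\alpha\ge1$, are $n$-complete. The units with a common $\alpha<1$ are not complete.*

The failure for $\alpha<1$ already occurs at length two. The histories $(0,1)$ and $(1-\alpha,\alpha)$ both give $F=1-\alpha\tau$ for every $\tau$. The parameter study in [13] runs along the lines $\tau=0.3$ and $\alpha=0.1$. Only the first of these is a complete memory.

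By compactness, every continuous function on $H_n$ is a continuous function of the responses of a finite $n$-complete set. Thus $n$ units on a good line, fixed in advance, serve for every target function on $H_n$ and every accuracy.

For a common $\tau$ the input can be recovered explicitly. Interpolation gives $F_x$, and hence $w_x$, as a polynomial in $p$. Writing $x=x_1x'$, we have

$$w_x-(1-p)=(p-\tau x_1)\,w_{x'} .$$

Lemma 1 of the Appendix and continuity give $w_{x'}\ge1-\tau$ for $0\le p\le\tau$. So $\tau x_1$ is the only root of the left side in $[0,\tau]$. We divide by $p-\tau x_1$ and repeat, much as in Schur's algorithm [10]. Notice that the decoding takes place at parameter values outside $\Delta$.

## 3 CHOOSING THE HABITUATION PARAMETERS

### 3.1 Random Assignment of Both Parameters

Varying both parameters might be expected to give a richer memory. For exact recovery with few units, the opposite is true.

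**Theorem 2** *Draw units independently from a density on $\Delta$ that is bounded below by a positive constant on some disc.*

*(a) The probability that $n$ units are $n$-complete tends to zero as $n\to\infty$.*

*(b) For $n\ge4$, a sample of $m$ units is $n$-complete with probability one if and only if $m\ge2n+1$.*

The hypothesis holds, for example, when $(\alpha,\tau)$ is uniform on $(0,0.5)^2$, the range used in [13]. The sufficiency of $2n+1$ units is the usual dimension count [1], [12]. The new assertions are its necessity and part (a).

### 3.2 Recovery of the Infinite Past

Say that a set of units *determines* a history $x$ if no other history, finite or infinite, gives the same responses at all of them. On good lines, habituation obeys a Müntz theorem.

**Theorem 3** *A sequence of distinct units on a good line determines every history if and only if $\sum_k\alpha_k\tau_k=\infty$.*

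### 3.3 Effect of Sustained Activity

Consider linear integrators $\sum_jx_jp_k^{j-1}$ with $0<p_k<1$ and $\sum(1-p_k)<\infty$. They fail to determine even the constant history $1/2$, since one may add to it a small multiple of the coefficients of the function $f$ in Section 5.3. Habituation units with the same $p_k$ and a common $\tau$ behave differently. They can fail only on histories with little activity.

**Theorem 4** *Fix $\tau\in(0,1)$, and for a history $x$ write $X(t)=x_1+\dots+x_t$.*

*(a) If $\liminf X(t)/\sqrt t>0$, then every infinite set of units with this $\tau$ determines $x$.*

*(b) For each $\gamma\in(0,1/2)$ there are two distinct histories, both with $\liminf X(t)/t^\gamma>0$, whose responses agree at every unit with this $\tau$ and with $\alpha\tau\in\{2^{-1},2^{-2},\dots\}$.*

In part (a) nothing is assumed about the competing history. The exponent comes from Hardy's condition for the Stieltjes moment problem [6].

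## 4 CONCLUSIONS

The two habituation parameters play different roles. Varying $\alpha$ alone always gives a complete memory with the least possible number of units. Varying $\tau$ alone does so exactly when $\alpha\ge1$. For $n\geq 4$, drawing both at random as in Theorem 2 raises the number needed for almost sure recovery from $n$ to $2n+1$.

These results concern exact responses and make no claim about sensitivity to noise. We have not classified curves other than lines. For $n<m\le2n$ random units, we have shown only that the probability of failure is positive.

## 5 APPENDIX

### 5.1 Proof of Theorem 1

We first study the quadrants $pq<0$, where the gate changes sign as the input runs over $[0,1]$. There $|\tau|=|p|+|q|$.

**Lemma 1** *Let $p,q$ be real with $pq<0$. If $|\tau|<1$, then $w_x\ge1-|\tau|$ for every history $x$. If $|\tau|>1$, then $w_v=0$ for some $n$ and some $v\in(0,1)^n$.*

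**Proof of Lemma**

Put $u=1-w$. The zero history has $u=0$. An input $c$ acts on $u$ by $(1-c)f_0+cf_1$, where

$$f_0(u)=pu,\qquad f_1(u)=\tau+qu .$$

Suppose $|\tau|<1$. It suffices to find a closed interval that contains $0$, lies in $(-\infty,|\tau|]$, and is mapped into itself by $f_0$ and $f_1$. This settles finite histories, and infinite ones follow by taking limits.

If $p>0>q$, the interval $[0,\tau]$ works. If $p<0<q$, put $l=\tau/(1-q)<0$ and take $[l,pl]$. Here $0<pl<|\tau|$, because $|p|<1-q$. The map $f_0$ sends this interval to $[p^2l,pl]$. The map $f_1$ is increasing, fixes $l$, and has $f_1(pl)<0$. So this interval works.

Now suppose $|\tau|>1$. If $p>0>q$, a single input $1$ gives $u=\tau>1$. If $p<0<q$, then $k$ inputs $1$ followed by an input $0$ give

$$u=|p||\tau|(1+q+\dots+q^{k-1}).$$

This exceeds $1$ for large $k$, since $|p|>1-q$. In either case $w$ takes both signs on some cube $H_n$. It therefore takes both signs, and has a zero, in the interior. ∎

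**Lemma 2** *Let $L$ be good. If two histories, finite or infinite, have the same response on the segment $L\cap(-1,1)^2$, then they are equal.*

**Proof of Lemma**

Suppose they differ. By Equation 3, $w_{cx}-w_{cy}=g_c(w_x-w_y)$, and $g_c$ vanishes at no more than one point of $L$. We may therefore delete a common initial part and assume that the histories are $cx$ and $dy$ with $c<d$. Then

$$g_cw_x=g_dw_y \quad\text{on } L\cap(-1,1)^2. \tag{4}$$

Suppose $L$ misses the origin, and consider the open segment between its intercepts. There $pq<0$, since the slope is positive. The function $|\tau|$ is affine on this segment and at most $1$ at its ends. It is not identically $1$, because $L$ meets $\Delta$. Hence $|\tau|<1$ on the segment, and Lemma 1 gives $w_x,w_y>0$.

Along the segment $p/\tau$ takes every value in $(0,1)$. At a point with $c<p/\tau<d$, the gates $g_c$ and $g_d$ have opposite signs. This contradicts Equation 4.

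If $L$ contains the origin, it is $q=\kappa p$ with $0<\kappa<1$. Divide Equation 4 by $p$ and let $p\to0$. Both responses tend to $1$, so $1-c+\kappa c=1-d+\kappa d$. This contradicts $c<d$. ∎

To prove part (a), let $x,y\in H_n$ have equal responses at $n$ units of $L$. On $L$, the difference $F_x-F_y$ is a polynomial of degree at most $n-1$ in one variable, and it has $n$ zeros. So it vanishes on $L$, and Lemma 2 gives $x=y$. Fewer units cannot suffice, since by invariance of domain there is no continuous injection of $[0,1]^n$ into $\mathbb R^{n-1}$.

To prove part (b), we first find a point $P\in L$ with $pq<0$ and $|\tau|>1$. If the slope is positive, take $P$ between the intercepts and close to one whose absolute value exceeds $1$. If $L$ is horizontal, vertical or of negative slope, take $P$ far out along $L$ in a suitable direction.

By Lemma 1, $w_v(P)=0$ for some $v\in(0,1)^n$. Also $g_d(P)=0$, where $d\in(0,1)$ is the value of $p/\tau$ at $P$. Since $g_d$ is positive on $\Delta$, it is not constant on $L$. Hence $w_v=g_dh$ on $L$, where $h$ belongs to the $n$-dimensional space $\mathcal P$ of polynomials on $L$ of degree at most $n-1$.

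Consider the map $x\mapsto F_x|_L$ from $(0,1)^n$ to $\mathcal P$. If it is not injective, we are done. Otherwise its image is open, by invariance of domain. So for $c\in(0,1)$ close to $d$, with $c\ne d$, there is $v'\in(0,1)^n$ with $F_{v'}=F_v+(c-d)h$ on $L$. Then on $L$ we have

$$w_{v'}=w_v-\tau(c-d)h=g_ch,\qquad g_dw_{v'}=g_dg_ch=g_cw_v .$$

By Equation 3, the distinct histories $cv$ and $dv'$ have the same response on all of $L$. This completes the proof.

### 5.2 Proof of Theorem 2

Let $Q\subset\Delta$ be an open disc on which the density is bounded below. Differentiating Equation 2 gives

$$\partial_jF_x:=\frac{\partial F_x}{\partial x_j}=G_{j-1}\,w_{(x_{j+1},\dots,x_n)}. \tag{5}$$

This is a polynomial in $(p,q)$ of degree at most $n-1$.

**Part (a).** Write $g_k(c)=p_k-\tau_kc$ for the gate of unit $k$. Let $J(c)$ be the Jacobian determinant of $x\mapsto(F_x(p_k,q_k))_{k\le n}$ at $x=(c,\dots,c)$. An injective continuous map from a connected open subset of $\mathbb R^n$ to $\mathbb R^n$ has constant local degree. So for an $n$-complete set, $J$ cannot take both signs on $(0,1)$.

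At a constant input, Equations 3 and 5 give $\partial_jF-\partial_{j+1}F=(1-p)g_c^{j-1}$ for $j<n$, and $\partial_nF=g_c^{n-1}$. Thus $J(c)$ has the sign of the determinant whose $k$th row is

$$\Big(1,\ g_k(c),\ \dots,\ g_k(c)^{n-2},\ \frac{g_k(c)^{n-1}}{1-p_k}\Big).$$

Say that units $k$ and $l$ *cross* at $c\in(0,1)$ if $g_k(c)=g_l(c)$ and $p_k\ne p_l$. In that case, subtracting row $k$ from row $l$ leaves a single nonzero entry, whose minor is a Vandermonde determinant. Hence

$$\operatorname{sign}J(c)=\pm\operatorname{sign}\prod_{i<j,\ \ i,j\ne l}\big(g_j(c)-g_i(c)\big), \tag{6}$$

where the sign $\pm$ depends only on $n,k,l,p_k,p_l$.

Fix $r\ge3$. Two random units cross with positive probability, and the crossing point has no atoms. So we can choose $R$ such that, with probability at least $1-1/r$, some $r$ of the pairs $(1,2),\dots,(2R-1,2R)$ cross at distinct points $c_1,\dots,c_r$. Condition on such values of the first $2R$ units. Put $\sigma_s=\operatorname{sign}J(c_s)$, which is almost surely nonzero. Completeness requires the event $E$ that $\sigma_1=\dots=\sigma_r$.

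The law of a unit is a mixture in which the uniform law on $Q$ has some weight $\eta>0$. Condition also on which of the remaining units come from this component, and on the values of those that do not. We are left with $N$ independent uniform points of $Q$, which we call *free*. With probability tending to one, $N\ge\eta n/2$, and we assume this.

Define a map $\Phi_s$ as follows. Find the two free units whose gates at $c_s$ are closest, and exchange these two gate values, leaving each $\tau$ unchanged. In the linear coordinates $(g_k(c_s),\tau_k)$ this is piecewise a transposition of coordinates. It is an involution outside a null set, and so it preserves Lebesgue measure. By Equation 6 it reverses $\sigma_s$.

Put $\delta=n^{-7/4}$. Since $N^2\delta\to\infty$, the birthday bound shows that, with probability $1-o(1)$, the two closest gates differ by at most $\delta$ for every $s$.

Now take an ordered pair $i,j$ of free units and an index $s$. Consider the event that $|g_i(c_s)-g_j(c_s)|\le\delta$ and that one of the following also holds:

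(i) unit $i$ is within $2\delta$ of the boundary of $Q$;

(ii) $|g_i(c_t)-g_h(c_t)|\le2\delta$ for some $t\ne s$ and some unit $h\ne i$.

Alternative (i) contributes $O(\delta^2)$ to the probability of this event, and so does each choice of $t$ and $h$ in (ii). For $h=j$ this uses the bounded joint density of $g_j(c_s)$ and $g_j(c_t)$. The constants depend only on $Q$ and $c_1,\dots,c_r$. The union over all pairs and all $s$ therefore has probability $O(n^3\delta^2)=o(1)$.

Thus, outside a set $Z$ of probability $o(1)$, each $\Phi_s$ keeps the free units in $Q$, reverses $\sigma_s$, and preserves the other signs. Since $r\ge3$, the sets $\Phi_s(E\setminus Z)$ are disjoint subsets of $Q^N$, and each has the measure of $E\setminus Z$. So the conditional probability of $E$ is at most $1/r+o(1)$.

By bounded convergence, the upper limit of the probability of $n$-completeness is at most $2/r$. As $r$ is arbitrary, part (a) follows.

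**Part (b).** For distinct $x,y\in H_n$, the polynomial $D=F_x-F_y$ is nonzero, since it equals $\sum(x_j-y_j)p^{j-1}$ when $q=p$. Consider the tuples $(x,y,P_1,\dots,P_m)$ with $x\ne y$ and $D(P_k)=0$ for all $k$. They form a semialgebraic set of dimension at most $2n+m$ [2]. If $m\ge2n+1$, its projection to $\Delta^m$ has dimension less than $2m$, and so has measure zero.

For the converse, it suffices to find a nonempty open subset of $Q^{2n}$ on which $n$-completeness fails. We need the following lemma.

**Lemma 3** *Let $n\ge4$. For $(x,y)$ in a dense open subset of $\mathbb R^{2n}$, the polynomial $D$ has degree $n-1$ and is irreducible over $\mathbb C$, and the $2n+1$ polynomials $D$, $\partial_jF_x$, $\partial_jF_y$ are linearly independent.*

**Proof of Lemma**

Linear independence is a Zariski open condition. So is being irreducible of degree exactly $n-1$, because the reducible ternary forms of degree $n-1$ make up a Zariski closed set. One example of each is therefore enough.

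For $x=(1,0,\dots,0,1)$ and $y=0$ we get $D=1+qp^{n-2}$, which is irreducible of degree $n-1$.

For independence take $x=(\frac12,1,\dots,1)$ and $y=0$. Then $D=F_x$ and $\partial_jF_y=p^{j-1}$. We must show that if $a_0F_x+\sum_{j\geq1} a_j\partial_jF_x$ does not depend on $q$, then every $a_j$ is zero.

Write $[k]=1+q+\dots+q^{k-1}$ and $g=(p+q)/2$. Then

$$F_x=\tfrac12+g[n-1],\qquad \partial_1F_x=[n]-p[n-1],$$

$$\partial_jF_x=gq^{j-2}\big([n-j+1]-p[n-j]\big)\quad(j\ge2).$$

Put $b_j=a_2+\dots+a_j$, and let

$$A=\sum_{j=2}^n(a_0+b_j)q^{j-2},\qquad B=\sum_{j=2}^{n-1}b_jq^{j-2}.$$

The combination equals

$$\tfrac12a_0+a_1[n]-a_1p[n-1]+\tfrac12(p+q)(A-pB).$$

The coefficient of each power of $p$ must be constant in $q$. From $p^2$, the polynomial $B$ is constant. From $p^0$, we get $A=-2a_1[n-1]$. From $p^1$, the polynomial $2a_1[n-1]+\frac12qB$ is then constant.

Since $n\ge4$, the sum $[n-1]$ contains $q^2$. Hence $a_1=0$, and $A=B=0$. These equations give $a_0=0$ and $b_j=0$ for every $j$. ∎

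Let $p_0$ be the first coordinate of the center of $Q$. For $x=(p_0,0,\dots,0)$ and $y=(0,1,0,\dots,0)$ we have $D=p_0-p$, which takes both signs on $Q$. Perturb this pair to distinct $x,y\in(0,1)^n$ for which the conclusion of Lemma 3 holds and $D$ still takes both signs on $Q$. The zero set $V$ of $D$ in $Q$ disconnects $Q$, so it is infinite.

Suppose a linear combination of the $2n$ partial derivatives vanishes on $V$. By Bézout's theorem it is divisible by $D$, and by degree it is a constant multiple of $D$. By Lemma 3 the combination is trivial.

The derivatives are therefore independent as functions on $V$. So we can choose $P_1,\dots,P_{2n}\in V$ at which their matrix of values is nonsingular. By the implicit function theorem, for all $P_k'$ close to $P_k$, the $2n$ equations $F_{x'}(P_k')=F_{y'}(P_k')$ have a solution $(x',y')$ close to $(x,y)$. This solution is a pair of distinct histories, and the proof is complete.

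### 5.3 Proof of Theorem 3

Write the line as $q=\kappa p-\beta$ with $\kappa>0$, and use $p$ as its coordinate. Recall that $\alpha_k\tau_k=1-p_k$.

**Sufficiency.** Suppose $\sum(1-p_k)=\infty$ and $D=F_x-F_y$ vanishes at every $p_k$. The function $D$ is analytic on the convex set

$$\Omega=\{p\in\mathbb C:\ |p|<1,\ |\kappa p-\beta|<1\},$$

and there $|D|\le2/(1-\max(|p|,|q|))$. By Lemma 2 it is enough to show that $D$ vanishes identically.

If the $p_k$ have a limit point below $1$, that point lies in $\Omega$, and the identity theorem applies. Otherwise $p_k\to1$, and $q_*=\kappa-\beta$ lies in $(0,1]$.

Put $z=1-p$. On the disc $|z-\rho|<\rho$ we have $2\operatorname{Re}z>|z|^2/\rho$, and therefore

$$1-|p|^2\ge(1/\rho-1)|z|^2,\qquad 1-|q|^2\ge(q_*\kappa/\rho-\kappa^2)|z|^2 .$$

For small $\rho$, this disc corresponds to a subset of $\Omega$, and $z^2D$ is bounded on it.

The zeros of a nonzero bounded analytic function on a disc have summable distances to the boundary [9]. For large $k$, the zero $z=1-p_k$ is at distance $1-p_k$ from the boundary. Hence $D$ vanishes identically.

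**Necessity.** Suppose $\sum(1-p_k)<\infty$. Form the convergent Blaschke product $B=\prod b_k$, where $b_k(p)=(p_k-p)/(1-p_kp)$, and put

$$f(p)=(1-p)^4B(p).$$

On the unit disc $|1-p_kp|\ge|1-p|/2$. This gives

$$|b_k'|\le\frac{8(1-p_k)}{|1-p|^2},\qquad |b_k''|\le\frac{32(1-p_k)}{|1-p|^3}.$$

So $B'=O(|1-p|^{-2})$ and $B''=O(|1-p|^{-4})$, and $f''$ is bounded. Thus $f$ is nonzero, vanishes at every $p_k$, and has real Taylor coefficients of size $O(j^{-2})$. We shall realize a small multiple of $f$ as $F_y-F_x$.

Work in the Banach space of real sequences with norm $\|x\|=\sup_jj^2|x_j|$. On the line, $g_c=p\,(1-c(1-\kappa+\beta/p))$. Define $e_{jl}(x)$ by

$$\prod_{h<j}\big(1-x_h(1-\kappa+\beta\zeta)\big)=1+\sum_{l=0}^{j-1}e_{jl}(x)\zeta^l .$$

Then $e_{jl}(0)=0$. For $\|x\|,\|y\|\le1$, Cauchy's estimate on $|\zeta|=2$ gives

$$|e_{jl}(x)-e_{jl}(y)|\le C2^{-l}\|x-y\|,$$

where $C$ depends only on the line. Collecting powers of $p$ in an absolutely convergent double series, we obtain

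$$F_x=\sum_{i\ge1}\big(x_i+R_i(x)\big)p^{i-1},\qquad R_i(x)=\sum_{l\ge0}x_{i+l}\,e_{i+l,l}(x).$$

For $\|x\|,\|y\|\le\epsilon\le1$ it follows that $\|R(x)-R(y)\|\le4C\epsilon\|x-y\|$.

Fix $\epsilon\leq 1$ with $4C\epsilon\le1/2$, and take $x_j=\epsilon/(2j^2)$. Let $\sum_i\phi_ip^{i-1}$ be a nonzero real multiple of $f$ with $\|\phi\|\le\epsilon/8$. The map

$$y\mapsto x+\phi+R(x)-R(y)$$

is a contraction of the ball $\|y-x\|\le\epsilon/4$ into itself. Every point of this ball is a history. The fixed point $y$ satisfies $F_y-F_x=\sum\phi_ip^{i-1}$. So $y\ne x$, and the two responses agree at every $p_k$. This completes the proof.

### 5.4 Proof of Theorem 4

With $\tau$ fixed, put

$$S_x(p)=\frac{w_x}{1-p}=\sum_{j\ge0}G_j\qquad(\tau<p<1).$$

**Part (a).** Let $z=(p-\tau)/(1-\tau)$, so that $g_c=(1-\tau)z+\tau(1-c)$. Each $G_j$ is a polynomial in $z$ of degree $j$ with nonnegative coefficients. Their sum is $\prod_{h\le j}(1-\tau x_h)\le e^{-\tau X(j)}$.

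Hence $S_x=\sum\mu_iz^i$ with $\mu_i\ge0$, and for some $\delta>0$,

$$\sum_i\mu_ie^{\delta\sqrt i}\le\sum_je^{\delta\sqrt j-\tau X(j)}<\infty. \tag{7}$$

For any history $y$ we likewise have $S_y=\sum\nu_iz^i$ with $\nu_i\ge0$. This series converges for $|z|<1$.

Suppose that $S_x$ and $S_y$ agree at infinitely many points of $0<z<1$. We claim that $\mu=\nu$. If these points accumulate below $1$, this follows from the identity theorem.

Otherwise they accumulate at $1$. By Rolle's theorem, for each $l$ the $l$th derivatives also agree along a sequence increasing to $1$. Monotone convergence gives

$$\sum_i i(i-1)\cdots(i-l+1)\,\nu_i=\sum_i i(i-1)\cdots(i-l+1)\,\mu_i<\infty .$$

So $\mu$ and $\nu$ have the same moments.

We now use the standard proof of Hardy's criterion [6]. Place mass $\mu_i/2$ at each of $\pm\sqrt i$, and do the same for $\nu$. These two symmetric measures have the same moments. By Equation 7 and the power series for $\cosh$, both have a finite exponential moment. Their Fourier transforms are therefore analytic in a strip and have the same Taylor series at zero. Thus $\mu=\nu$.

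It follows that $w_x=w_y$ for $\tau<p<1$, and by analyticity on the whole segment of Lemma 2. Hence $x=y$.

**Part (b).** We first identify a large class of functions that arise from histories.

**Lemma 4** *Let $\theta=1/(1+\tau)$. Suppose that*

$$s_{-1}=1,\qquad \theta s_{j-1}\le s_j\le s_{j-1}\quad(j\ge0). \tag{8}$$

*Then there is a history $x$ with $S_x(p)=\sum_{j\ge0}s_jp^j$ for $\tau<p<1$. It satisfies*

$$\theta(1-\tau)^{X(t)}\le\sum_{j\ge t}s_j\quad\text{for all } t. \tag{9}$$

**Proof of Lemma**

Put $S(p)=\sum_{j\ge0}s_jp^j$. We have $S(0)\le1$ and $S(\tau)\ge\theta/(1-\theta\tau)=1$. So $S(\tau x_1)=1$ for some $x_1\in[0,1]$. Define

$$s_j^{(1)}=\sum_{l\ge0}s_{j+1+l}(\tau x_1)^l\qquad(j\ge-1). \tag{10}$$

Then $s^{(1)}_{-1}=S(\tau x_1)=1$, and the inequalities in Equation 8 pass to $s^{(1)}$ term by term. With $S_1=\sum_{j\ge0}s_j^{(1)}p^j$ we have $S=1+(p-\tau x_1)S_1$.

Repeating the construction gives a history $x$ and series $S_t$ with

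$$S=G_0+\dots+G_{t-1}+G_tS_t .$$

For $\tau<p<1$, the last term lies between $0$ and $p^t/(1-p)$. Hence $S=S_x$.

The tails $T_j=\sum_{i\ge j}s_i$ are nonincreasing, so Equation 10 gives $(1-\tau x_1)T_j^{(1)}\le T_{j+1}$. After $t$ steps,

$$T_0^{(t)}\prod_{h\le t}(1-\tau x_h)\le T_t .$$

Finally $T_0^{(t)}\ge\theta$, and $1-\tau c\ge(1-\tau)^c$ for $c\in[0,1]$. This proves Equation 9. ∎

Next we need a function with the prescribed zeros and small coefficients. It is modeled on the classical examples of indeterminate moment problems. Since $\gamma<1/2$, we can choose $\lambda$ with $\gamma/(1-\gamma)<\lambda<1$. Using principal branches, put

$$\varphi(p)=\exp\big(-(1-p)^{-\lambda}\big)\sin\big(\pi\log_2(1-p)\big)=\sum_{j\ge0}\varphi_jp^j .$$

This function is nonzero, has real coefficients, and vanishes at every point $p=1-2^{-k}$.

Choose $\psi$ with $\pi/2<\psi<\min(\pi,\pi/(2\lambda))$. Consider the region $|\arg(1-p)|\le\psi$, $|p|\le2$, which contains the unit disc. Below, $a$ and $C$ denote positive constants.

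In this region the sine factor is bounded, so $|\varphi|\le C\exp(-a\rho^{-\lambda})$, where $\rho=|1-p|$. On the two straight edges we have $|p|\ge1+\rho|\cos\psi|\ge e^{a\rho}$. Cauchy's formula along the boundary gives

$$|\varphi_j|\le C2^{-j}+C\sup_{\rho>0}e^{-a\rho^{-\lambda}-aj\rho}=O\big(\exp(-aj^{\lambda/(1+\lambda)})\big).$$

Observe that $\lambda/(1+\lambda)>\gamma$.

Now choose $\epsilon>0$ with $e^{-\epsilon}>\theta$, and let $s_j=\exp(-\epsilon(j+1)^\gamma)$ for $j\geq-1$. For $j\ge0$,

$$e^{-\epsilon}\le \frac{s_j}{s_{j-1}}\le e^{-\epsilon\gamma/(j+1)},\qquad \frac{|\varphi_j|}{s_j}\le \frac{C}{j+1}.$$

Put $\varphi_{-1}=0$. Replacing $s_j$ by $s_j+\eta\varphi_j$ multiplies each ratio $s_j/s_{j-1}$ by $1+O(\eta/(j+1))$. So for small $\eta>0$, both sequences satisfy Equation 8.

Lemma 4 gives histories $x$ and $y$ with $S_y-S_x=\eta\varphi$. They are distinct, and their responses agree at every unit with the given $\tau$ and $\alpha\tau=2^{-k}$. The tails of both sequences are $O(\exp(-\epsilon t^\gamma/2))$. By Equation 9, both histories satisfy $\liminf X(t)/t^\gamma>0$, and the proof of Theorem 4 is complete.
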